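# Budget Balance versus Collusion: The Limits of Cross-Checking Contributions in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the center cannot see how much data a client uses. Doshi, Ghosh and Nath obtain full contribution by checking each client against the other clients' realized valuations of the released model. Their center keeps the fines, so its budget is not balanced after a failed check. We determine what exact budget balance costs when up to $k$ of $n$ risk-neutral clients can collude with side payments, and valuations are separable in the model and the contributions.

Suppose the realized valuations depend on the contributions through $r$ continuous statistics, one of them strictly increasing. In any deterministic profile that a budget-balanced mechanism sustains, fewer than $rn/k$ clients contribute above the minimum at a marginal cost that an average group of $k$ clients would refuse to pay. The case $r=k=1$ is Holmström's theorem on teams. We derive the general case from the colored Tverberg theorem.

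For the scaling-law valuations of Doshi et al., $r$ is the number of distinct exponents, and the bound is tight up to an additive $r$. If valuations are observed exactly, each exponent is shared by more than $2k$ clients, and fewer than $rn/k-r$ clients have data to add, then for almost all capacities a budget-balanced mechanism sustains full contribution. Under Gaussian observation noise, with bounded exponents and capacities and costly data at every client, sustaining full contribution requires transfers that grow superexponentially in $k$.

## 1 Introduction

Federated learning lets several data holders, called agents, train one model while their data stay local. The same feature hides their effort. An agent can train on a small part of its data, claim to have used all of it, and receive the same model as everyone else.

Doshi, Ghosh and Nath [1] show that, with separable valuations, no transfer rule prevents this unless the center has evidence about the data used. Their mechanism T-2P-UPBReD takes the evidence from the agents. Once the model is released, each agent reports how much it values the model, and agents whose claims conflict with the others' reports are fined. The transfers sum to zero on the truthful path, but the fines leave the federation. A consortium with no outside party may be unable to commit to that, and a center that keeps the fines profits from failed checks. Moreover, the guarantee concerns one deviating agent, whereas a bank with several branches, for example, may control several agents. We therefore ask:

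*"If every fine must be returned to the agents, how large a coalition can their realized valuations keep from free-riding?"*

The answer depends on the dimension $r$ of the evidence. Take the scaling-law valuations of [1] with $r$ distinct exponents, each shared by at least $2r-1$ agents. Suppose that observations are exact, capacities are generic, and every agent has data costly enough to tempt it to free-ride. A center that keeps the fines can resist coalitions of $n-1$ agents. With a balanced budget, the largest size that can be resisted is exactly $r-1$.

| | Evidence | Deviators | Budget | Result |
|---|---|---|---|---|
| Holmström [2] | one number, verifiable | 1 | BB | efficiency is impossible |
| Battaglini [4] | $r$ numbers, verifiable | 1 | BB | generic dimension criterion |
| Doshi et al. [1] | reported | 1 | BB\* | full contribution |
| Theorem 1 | $r$ numbers, even if verifiable | $k$ | BB | fewer than $rn/k$ agents are induced |
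| Theorem 2† | $r$ numbers, reported | $k$ | BB | full contribution from fewer than $rn/k-r$ owners |

**Table 1.** *Results on hidden contributions. BB: transfers always sum to zero. BB\*: they sum to zero on the truthful path and never cause a deficit. †Scaling-law valuations, exact observations, generic capacities, and more than $2k$ agents per exponent.*

### 1.1 Our contributions

All results concern risk-neutral agents, separable valuations, deterministic contributions, and a model that is released before valuations are observed.

- **A limit on every budget-balanced mechanism.** With evidence of dimension $r$, a mechanism that resists coalitions of size $k$ can induce less than a fraction $r/k$ of the agents to contribute (Definition 3, Theorem 1). This holds for randomized, multi-round mechanisms with unbounded fines, even if the center sees the evidence directly.

- **A matching mechanism.** For scaling-law valuations, exact observations and almost all capacities, a weighted cross-check balances the budget and sustains full contribution. When each exponent has more than $2k$ holders, it works whenever fewer than $rn/k-r$ agents have data to add (Theorem 2). If also $k\ge r$ and $n/k$ is prime, the two theorems leave only one value of this number undecided.

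- **Noise limits the use of many exponents.** With Gaussian noise in the realized valuations, we bound the size of the transfers from below (Theorem 3). Suppose every agent has data to add, exponents and capacities are bounded, and unit costs are bounded away from zero. If the transfers are at most polynomially larger than the noise, full contribution can resist only coalitions of size $O(\log n/\log\log n)$.

Complete proofs are in the appendix.

### 1.2 Related work

**Incentives in FL.** Karimireddy et al. [9] and Murhekar et al. [10] reward contributions that the center observes. Chen et al. [11] and Witt et al. [12] compare submissions across agents, and Chakarov et al. [13] price gradient reports with budget-balanced payments. We study the evidence proposed in [1], the agents' realized valuations.

**Moral hazard in teams.** Holmström [2] proved that no balanced sharing of a smooth scalar output is efficient, and that group penalties work if the budget may be broken. Eswaran and Kotwal [7] noted that the budget breaker then wants the team to fail. Legros and Matthews [3] characterize efficient partnerships through the outputs that every partner can mimic, and our averaging argument extends theirs to coalitions. Fudenberg et al. [5] and Rahman and Obara [6] give identification conditions for random outputs. Miller [8] uses a partner's unverifiable report.

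The closest result is Battaglini's [4]. He shows that efficiency is generically attainable when the dimension of the output exceeds the total dimension of the actions divided by $n-1$, and he uses coalition-proofness to select among equilibria. His count, applied to a fixed partition into $n/k$ teams, already suggests our threshold, but it yields neither of our bounds. At full contribution agents can only deviate downward, so dimension alone does not make two given teams indistinguishable. Our mechanism must also deter all overlapping coalitions at once, and their members may misreport the evidence.

**Geometric tools.** We use the colored version, due to Blagojević, Matschke and Ziegler [15], of Tverberg's theorem [14]. Bounding the sizes of the parts by general position follows Schöneborn and Ziegler [16], and copying vertices to remove a primality condition follows Karasev [17]. Lemma 2 is a nonlinear relative of the list-decoding bounds for generic Reed–Solomon codes [18]. We prove it directly.

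## 2 Preliminaries

We use the model of [1]. Each agent $i\in N=\{1,\dots,n\}$ privately chooses a contribution $s_i\in S_i=[s_i^{\min},s_i^{\max}]$, and $S=\prod_iS_i$. Agents are risk neutral, with utility

$$u_i=v_i(w,s)-c_i(s_i)+p_i,$$

where $w$ is the model and $p_i$ is the transfer to agent $i$. Valuations are *separable*: $v_i(w,s)=\varphi_i(w)+\psi_i(s)$. The functions $\psi_i$ and $c_i$ are continuously differentiable. The center knows the valuation functions, the costs and the sets $S_i$.

We take training as given, with truthful gradients. By separability, neither the gradients nor the final model $\bar w$ depend on $s$. The model is released, and agent $i$ then observes its *realized valuation* $v_i(s):=v_i(\bar w,s)$. From that point, money is the center's only instrument.

A *mechanism* is any exchange of messages, possibly randomized and in several rounds, that ends with transfers of finite expectation. A *reporting strategy* gives an agent's messages as a function of the messages it has received and, after the release, of its realized valuation. An agent chooses its contribution and its reporting strategy together.

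**Definition 1 (Budget balance).** A mechanism is *budget balanced* (BB) if $\sum_ip_i=0$ after every run.

**Definition 2 ($k$-implementation).** For $1\le k\le n$, a mechanism *$k$-implements* $s^*\in S$ if there are reporting strategies with the following property. When the agents contribute $s^*$ and follow these strategies, no set of at most $k$ agents can increase the expected sum of its members' utilities by changing their contributions and reports.

For $k=1$ this is Nash equilibrium. Summing utilities is appropriate when colluders can pay each other or have a common owner.

**Definition 3 (Induced agents).** Given $k$, agent $i$ is *induced* at $s^*$ if $s_i^*>s_i^{\min}$ and

$$c_i'(s_i^*)>\frac kn\sum_{j\in N}\frac{\partial v_j}{\partial s_i}(s^*).$$

The right-hand side is the marginal value of agent $i$'s data to a uniformly random group of $k$ agents.

**Assumption 1 (Evidence of dimension $r$).** There is a continuous map $y:S\to\mathbb R^r$ such that $y(s)$ determines every $v_j(s)$, and $y_1$ is strictly increasing in each contribution.

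## 3 Examples of valuation functions

**Scaling laws.** The running example of [1] has $S_i=[1,b_i]$, linear costs $c_is_i$, and

$$v_j(s)=\text{const}_j-\frac1n\sum_{i\in N}s_i^{-\alpha_j},\qquad\alpha_j>0.\tag{1}$$

If the exponents take $r$ distinct values $a_1,\dots,a_r$, Assumption 1 holds with $y_\ell(s)=-\sum_is_i^{-a_\ell}$. We call agent $i$ an *owner* if its capacity $b_i$ exceeds $1$. The other agents use the model but have no data to add.

Write $A=\max_j\alpha_j$. Since $0<\partial v_j/\partial s_i\le A/n$, an agent with $c_i>kA/n$ is induced whenever it contributes more than $1$.

**Total data.** If each $\psi_j$ is a function of $\sum_is_i$, then Assumption 1 holds with $r=1$, however much these functions differ. If the agents form $r$ clusters and each $\psi_j$ depends on the cluster totals, it holds with dimension $r$, taking $y_1$ to be the grand total.

**Remark (When fines can be kept).** Under (1), charge every agent a large fine whenever some report differs from $v_j(s^{\max})$. This simplified cross-check is Holmström's group penalty. It $(n-1)$-implements $s^{\max}$, because any agent outside a coalition notices any reduction.

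## 4 Limits of budget-balanced mechanisms

With a balanced budget, detecting a deviation is not enough. The center must also decide who receives the fines.

**Example 1 (Two agents imitate a third).** In (1), take capacities $(210,70,35)$, exponents $(1,2,2)$ and $c_i=0.01$. Agents 1 and 3 can deviate to $(105,70,30)$, and agent 2 can deviate to $(210,42,35)$. In units of $1/210$, the reciprocals of these profiles are $(2,3,7)$ and $(1,5,6)$. Both triples have sum $12$ and sum of squares $62$, so the two deviations give the same realized valuations and the same transfers.

The deviations save $1.10$ and $0.28$, and the three valuations fall by less than $0.004$ in total. Under a BB mechanism the changes in transfers sum to zero, so the gains of the two coalitions sum to more than $1.37$. Hence full contribution cannot be $2$-implemented.

The next lemma shows that such coincidences are forced. It finds coalitions that leave identical evidence and cover all agents evenly.

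**Lemma 1 (Indistinguishable coalitions).** *Let $y:S\to\mathbb R^r$ be continuous, with $y_1$ strictly increasing in each contribution, and let $r\le k\le n$. Let $s^*\in S$, and let $P$ be a set of agents with $s_i^*>s_i^{\min}$. Suppose that $|P|\ge rn/k$, or that $n/k$ is prime and $|P|>rn/k-r$. Then for every $\delta>0$ there is a random pair $(C,s)$, with finitely many outcomes, such that:*

1. *$C\subseteq N$ has $k$ members, and $\Pr[i\in C]=k/n$ for every $i\in N$;*
2. *$s\in S$, $s\le s^*$, $0<\|s^*-s\|_1\le\delta$, and $s_i=s_i^*$ outside $C\cap P$;*
3. *$y(s)$ is the same in every outcome.*

*Proof sketch.* The reductions that lower $y_1$ by a fixed small amount form a simplex, which the other coordinates of $y$ map to $\mathbb R^{r-1}$. We make many copies of each agent and give them one color. The colored Tverberg theorem splits the copies into groups of distinct agents that can all produce the same evidence. General position bounds each group by $r$, and we fill the groups up to size $k$. See Appendix A.2. ∎

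**Theorem 1 (The $r/k$ bound).** *Suppose Assumption 1 holds and a BB mechanism $k$-implements $s^*$.*

1. *Fewer than $rn/k$ agents are induced at $s^*$.*
2. *If $k\ge r$ and $n/k$ is prime, at most $rn/k-r$ agents are induced at $s^*$.*

*Both statements remain true if the center and all agents observe $y(s)$ after the release.*

*Proof sketch.* Otherwise, apply Lemma 1 to the induced agents. All the resulting deviations lead to the same transfers. The coalitions cover the agents evenly, so their average transfer is zero, and their average gain is positive. See Appendix A.3. ∎

For the valuations (1) with $c_i>kA/n$ for all $i$, more than a fraction $1-r/k$ of the agents therefore contribute only the minimum. Every agent's finite-sample loss $\frac1n\sum_is_i^{-\alpha_j}$ then exceeds $1-r/k$, whatever the capacities. With no incentives at all, this loss is $1$.

## 5 Full contribution with a balanced budget

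We now consider the valuations (1) with $r$ distinct exponents. Let $P$ be the set of owners and $h=|P|\ge1$. Call the agents that share an exponent a *class*, and let $g$ be the size of the smallest class. Put

$$e=\left\lfloor\frac{k}{\lceil g/2\rceil}\right\rfloor,\qquad\rho=r-2e.$$

A coalition of at most $k$ agents can deny an honest strict majority to at most $e$ classes. In particular, $e=0$ when $g>2k$.

### 5.1 Weighting the suspects

Let $\gamma(x)=(x^{-a_1},\dots,x^{-a_r})$. The realized valuations reveal the *shortfall* $\sum_{i\in P}(\gamma(s_i)-\gamma(b_i))$.

**Definition 4 (Explanation).** A nonempty set $D\subseteq P$ *explains* $z\in\mathbb R^r$ if there are positive numbers $x_1,\dots,x_{|D|}$, none of them in $\{b_i:i\in D\}$, such that

$$z=\sum_{j=1}^{|D|}\gamma(x_j)-\sum_{i\in D}\gamma(b_i)\quad\text{in at least }r-e\text{ coordinates.}\tag{2}$$

One vector may have many disjoint explanations, so the center cannot identify the deviators. It is enough to find weights that are large on every explanation and small in total. We write $\mu(D)=\sum_{i\in D}\mu_i$.

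**Lemma 2 (Weights).** *Suppose $\rho\ge1$. For Lebesgue-almost every $b\in(1,\infty)^P$, the following holds for all $z\in\mathbb R^r$. There are integers $\mu_i\ge0$, $i\in P$, such that $\mu(P)\le h+r$ and $\mu(D)\ge\rho$ for every $D$ that explains $z$.*

*Proof sketch.* Start with weight $1$ on each owner. An explanation that is too light determines one capacity from $z$ and other capacities, and we raise that owner's weight. Since $z$ has only $r$ coordinates, generic capacities allow at most $r$ such steps. At most one very small explanation needs separate treatment. See Appendix B.2. ∎

### 5.2 The mechanism

> **Algorithm 1: Weighted cross-check**
>
> *Input:* a constant $K>0$.
>
> 1. After the release, each agent $j$ reports $\hat v_j$. The center sets $\hat z_j=n\,(v_j(s^{\max})-\hat v_j)$.
> 2. For each class $\ell$, let $z_\ell$ be the value of $\hat z_j$ shared by a strict majority of the class, or $0$ if there is none.
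> 3. If at most $e$ coordinates of $z$ are nonzero, make no transfers.
> 4. Otherwise take the lexicographically first weights $\mu$ that satisfy Lemma 2 for $z$, set $\mu_i=0$ outside $P$, and pay $p_i=K\,(\mu(N)/n-\mu_i)$.

**Theorem 2 (Full contribution with exact budget balance).** *Consider the valuations (1), observed exactly, and suppose*

$$k\,(h+r)<(r-2e)\,n.\tag{3}$$

*For almost every vector of owners' capacities and all large enough $K$, Algorithm 1 is BB and $k$-implements $s^{\max}$ with truthful reports. No money changes hands at that equilibrium. When $g>2k$, condition (3) reads $h<rn/k-r$.*

*Proof sketch.* A coalition that reduces its contributions contains an explanation of $z$. It is charged at least $K\rho$ and gets back at most $Kk(h+r)/n$. A coalition that only misreports triggers no transfers. See Appendix B.3. ∎

Thus, when $g>2k$ and all $c_i>kA/n$, full contribution is generically implementable for $h<rn/k-r$ and never implementable for $h\ge rn/k$. If also $k\ge r$ and $n/k$ is prime, only $h=rn/k-r$ is left undecided. When every agent is an owner, we obtain the exact coalition size.

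**Corollary 1 (The largest coalition).** *Consider the valuations (1), observed exactly, with $r$ distinct exponents. Suppose every agent is an owner and has $c_i>rA/n$. Let $k^*$ be the largest $k$ for which some BB mechanism $k$-implements $s^{\max}$, or $0$ if there is none.*

1. *For all capacities, $k^*\le r-1$.*
2. *If every class has at least $2r-1$ agents, then $k^*=r-1$ for almost all capacities.*
3. *If the classes have equal size, then $k^*\ge\frac{rn}{n+5r}-1$ for almost all capacities.*

*Proof.* Part 1 is Theorem 1 with $k=r$, since all $n$ agents are induced at $s^{\max}$. For Part 2, take $k=r-1$. Then $e=0$, and (3) becomes $n>r(r-1)$, which holds. For Part 3, we have $e\le2kr/n$, so (3) holds whenever $k(n+5r)<rn$. ∎

**Remark (Generic capacities).** Some condition on the capacities is necessary. If they are all equal, every agent can produce the same evidence by the same reduction. The averaging argument of Theorem 1 then gives $k^*=0$ in Corollary 1.

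## 6 Noisy valuations

If all $n$ exponents differ, Theorem 2 allows every $k<n/4$. This relies on exact observations, because a few statistics determine all the valuations (1) to high accuracy.

**Theorem 3 (Transfers under noise).** *Consider the valuations (1), with any exponents in $(0,A]$, capacities at most $B>1$, and $c:=\min_ic_i>kA/n$. Suppose agent $j$ observes only $v_j(s)+\xi_j$, where the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. Let $d\in\{1,\dots,k\}$. If a BB mechanism with $|p_i|\le F$ in every run $k$-implements a profile in which at least $dn/k$ agents exceed the minimum, then*

$$F\ \ge\ \frac{\sigma\sqrt n}{k}\Big(c-\frac{kA}{n}\Big)\frac{d!}{A\,(A\ln B)^d}.$$

*Proof sketch.* Apply Lemma 1 to the first $d$ power sums of the numbers $\ln s_i$. By Taylor's theorem, the resulting deviations give almost the same realized valuations, so bounded transfers cannot separate them. See Appendix C. ∎

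For full contribution by $n$ owners we may take $d=k$. Fix $A$, $B$ and $c>0$, and suppose $F/\sigma$ is at most polynomial in $n$. Applying the theorem with $\min\{k,\lfloor cn/(2A)\rfloor\}$ in place of $k$ gives $k=O(\log n/\log\log n)$, however many distinct exponents there are.

## 7 Conclusions and future work

For the scaling-law valuations of [1] with costly data, whether the cross-check can be made exactly budget balanced depends on the exponents. With one exponent it cannot. With $r$ widely shared exponents, exact observations and generic capacities, it can, and the best mechanism resists coalitions of exactly $r-1$ agents. Against larger coalitions of size $k$, less than a fraction $r/k$ of the agents can be induced to contribute.

Several questions remain. Our bounds concern deterministic contributions, and randomized contributions with large fines are known to help against single deviators [3, 6]. Theorem 2 gives an equilibrium that need not be unique, and it does not address collusion on gradient reports. We give no efficient procedure for computing the weights, and no mechanism that matches Theorem 3.

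## A Proofs for Section 4

### A.1 Rainbow partitions with small parts

For a finite set $V$, let $\Delta(V)$ be the simplex of probability vectors on $V$. For $U\subseteq V$, we regard $\Delta(U)$ as a face of $\Delta(V)$. If $V$ is colored, a subset is *rainbow* when its elements have distinct colors.

**Colored Tverberg theorem [15].** *Let $q$ be prime, $r\ge2$ and $|V|=(q-1)r+1$. Color $V$ so that no color is used more than $q-1$ times. For every continuous $f:\Delta(V)\to\mathbb R^{r-1}$, there are pairwise disjoint nonempty rainbow sets $V_1,\dots,V_q$ with $\bigcap_af(\Delta(V_a))\ne\emptyset$.*

**Lemma 3.** *Under the same hypotheses, the sets $V_a$ can be chosen to partition $V$ and to have at most $r$ elements each. This also holds for $r=1$.*

*Proof.* For $r=1$, take the singletons. Now let $r\ge2$.

*Step 1: general position.* Almost every finite configuration of points in $\mathbb R^{r-1}$ has the following property. If $j$ disjoint groups with $T$ points in total have convex hulls with a common point, then

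$$T\ge(j-1)r+1.\tag{4}$$

To see this, write the common point as a convex combination of each group. In each group, a point with positive coefficient is determined by the common point, the other points and their coefficients. So the $T(r-1)$ coordinates are a smooth function of $(r-1)+(T-j)r$ parameters. If (4) fails, there are fewer parameters than coordinates, and such configurations form a null set.

*Step 2: piecewise affine maps.* Subdivide $\Delta(V)$ barycentrically several times. Let $f'$ be affine on each small simplex, with values at the vertices that have the property of Step 1. Apply the colored Tverberg theorem to $f'$.

The common point has a preimage in a small simplex inside $\Delta(V_a)$ with $|V_a|$ vertices, for each $a$. These small simplices share no vertices. Using (4) for all $q$ of them gives $\sum_a|V_a|\ge|V|$, so the sets partition $V$. Using (4) for all but the $a$-th gives $|V|-|V_a|\ge(q-2)r+1$, that is, $|V_a|\le r$.

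*Step 3: the limit.* Choose such maps $f'$ converging uniformly to $f$. Some partition occurs infinitely often. Along a further subsequence, the $q$ preimages converge in their faces, and their limits have the same image under $f$. ∎

### A.2 Proof of Lemma 1

Write $h=|P|$, and regard vectors in $\Delta(P)$ as vectors in $\mathbb R^n$ that vanish outside $P$.

*Step 1: a simplex of deviations.* Decrease $\delta$ so that $\delta\le s_i^*-s_i^{\min}$ for all $i\in P$. Put

$$\varepsilon=\min_{\lambda\in\Delta(P)}\big[y_1(s^*)-y_1(s^*-\delta\lambda)\big]>0.$$

By strict monotonicity, for each $\lambda\in\Delta(P)$ there is a unique $t(\lambda)\in(0,\delta]$ such that $s(\lambda):=s^*-t(\lambda)\lambda$ satisfies $y_1(s(\lambda))=y_1(s^*)-\varepsilon$. The function $t$ is bounded and has a closed graph, so it is continuous. Define

$$f(\lambda)=\big(y_2(s(\lambda)),\dots,y_r(s(\lambda))\big).$$

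Suppose a family of sets $D\subseteq P$ has a point common to all the images $f(\Delta(D))$. Choose a preimage $\lambda_D\in\Delta(D)$ of this point for each $D$. The profiles $s(\lambda_D)$ then satisfy Parts 2 and 3 for any coalitions $C\supseteq D$. It remains to find such a family, and a random $C$ that satisfies Part 1 and always contains a member of the family.

*Step 2: the prime case.* Suppose $q=n/k$ is prime and $h\ge(q-1)r+1$. Let $V$ consist of $(q-1)r+1$ members of $P$, each with its own color, and apply Lemma 3 to $f$ on $\Delta(V)$. The $q$ parts have size at most $r\le k$, so they extend to a partition of $N$ into $q$ sets of size $k$. Let $C$ be one of these sets, chosen uniformly.

From now on, suppose $h\ge rn/k$. If $h=r$, then $k=n$ and we take $C=N$. So assume $h>r$.

*Step 3: an even cover of $P$.* For a prime $q$, take a set $V$ of size $(q-1)r+1$ and a coloring $\pi:V\to P$ whose color classes differ in size by at most one. Since $|V|\le(q-1)h$, each color is used at most $q-1$ times. Extend $\pi$ to an affine map $\Delta(V)\to\Delta(P)$, and apply Lemma 3 to $f\circ\pi$.

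Let $D_q=\pi(V_a)$ for a uniformly random $a$. Then $|D_q|\le r$, and the sets $f(\Delta(D))$ have a common point as $D$ ranges over the values of $D_q$. Since the parts are rainbow and partition $V$,

$$\Pr[i\in D_q]=\frac{|\pi^{-1}(i)|}{q}\longrightarrow\frac rh\qquad(q\to\infty).$$

The set $P$ has finitely many families of subsets. So along some sequence of primes, the laws of $D_q$ have the same support and converge. Let $D$ have the limit law. Its values lie in that support, so their images have a common point, and $\Pr[i\in D]=r/h$ for all $i\in P$. As $|D|\le r$ and $\mathbb E|D|=r$, we have $|D|=r$ in every outcome.

*Step 4: filling up the coalition.* Independently of $D$, let $J$ be $\lfloor hk/n\rfloor$ or $\lceil hk/n\rceil$, with mean $hk/n$. The number $hk/n$ lies between the integers $\max\{r,k-(n-h)\}$ and $\min\{h,k\}$, so $J$ does too. Form $C$ by adding to $D$ a uniformly random set of $J-r$ agents from $P\setminus D$ and a uniformly random set of $k-J$ agents from $N\setminus P$. For $i\in P$,

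$$\Pr[i\in C]=\frac rh+\Big(1-\frac rh\Big)\frac{hk/n-r}{h-r}=\frac kn.$$

For $i\notin P$, the probability is $(k-hk/n)/(n-h)=k/n$. ∎

### A.3 Proof of Theorem 1

Part 1 is trivial if $k<r$, so let $k\ge r$. Let $P$ be the set of induced agents. If either part fails, $P$ satisfies a hypothesis of Lemma 1. Define

$$G(s)=\frac kn\sum_jv_j(s)-\sum_jc_j(s_j).$$

By Definition 3, $\partial G/\partial s_i<0$ at $s^*$ for every $i\in P$. Choose $\delta$ so that these inequalities persist within $\ell_1$-distance $\delta$ of $s^*$, and take $(C,s)$ from Lemma 1. Then $G(s)>G(s^*)$ in every outcome.

For each outcome, let coalition $C$ change the contributions to $s$ and keep its equilibrium reporting strategies. The value $y(s)$, and hence every realized valuation, is the same in all outcomes. The run of the mechanism therefore has the same law in all outcomes, even if $y(s)$ is publicly observed. Let $\bar p$ be the common vector of expected transfers, and let $p^*$ be the one at equilibrium. Both vectors sum to zero.

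The gain of coalition $C$ is

$$\sum_{j\in C}\big[v_j(s)-v_j(s^*)+\bar p_j-p_j^*\big]+\sum_{j\in N}\big[c_j(s_j^*)-c_j(s_j)\big].$$

The terms of the first sum do not depend on the outcome, and each is included with probability $k/n$. The transfers therefore cancel on average, and the average gain is $\mathbb E[G(s)]-G(s^*)>0$. So some coalition of size $k$ has a profitable deviation, a contradiction. ∎

## B Proofs for Section 5

### B.1 Power sums

We use a standard consequence of Rolle's theorem. A nonzero linear combination of $m$ distinct real powers of $t$ has at most $m-1$ positive zeros, counted with multiplicity. In particular, a square matrix $(t_j^{-a_\ell-1})_{\ell,j}$ with distinct $a_\ell$ and distinct $t_j>0$ is nonsingular.

**Lemma 4.** *Let $U$ and $U'$ be multisets of $m$ positive numbers each. If $\sum_{x\in U}x^{-a}=\sum_{x\in U'}x^{-a}$ for at least $m$ distinct values $a>0$, then $U=U'$.*

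*Proof.* Let $H(t)$ be the number of elements of $U$ in $(0,t]$ minus the same number for $U'$. Since $x^{-a}=\int_x^\infty at^{-a-1}\,dt$, we have $\int_0^\infty H(t)\,t^{-a-1}\,dt=0$ for each given $a$.

Suppose $H$ is not identically zero. It is an integer-valued step function with compact support and total variation at most $2m$. If it changes sign $j$ times, its variation is at least $2(j+1)$, so $j\le m-1$.

Choose $j$ points that separate its regions of alternating sign. Some nonzero combination $Q$ of $j+1$ of the powers $t^{-a-1}$ vanishes at these points. These zeros are simple and $Q$ has no others, so $HQ$ has constant sign. Hence $\int HQ\ne0$, a contradiction. ∎

### B.2 Proof of Lemma 2

We may assume that the capacities are distinct. For $I\subseteq P$, write $b_I=(b_i)_{i\in I}$.

*Step 1: solving for capacities.* There is a countable family $\mathcal F$ of smooth functions on open sets, not depending on $b$ or $z$, with the following property. If $D$ explains $z$, $I\subseteq D$ and $|D|+|I|\le r-e$, then each $i\in I$ satisfies

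$$b_i=\phi(z,b_{D\setminus I})\quad\text{for some }\phi\in\mathcal F.$$

To prove this, merge equal numbers $x_j$ in (2) into single terms with multiplicities. Treat the distinct $x_j$ and the entries of $b_I$ as unknowns. They are $m\le r-e$ distinct positive numbers. Keep $m$ of the valid coordinates of (2). Up to nonzero factors in its rows and columns, the Jacobian with respect to the unknowns is the nonsingular matrix of B.1.

Hence the map from the unknowns and $b_{D\setminus I}$ to the chosen coordinates of $z$ and $b_{D\setminus I}$ is a local diffeomorphism wherever the unknowns are distinct. Countably many of its local inverses cover this open set. There are finitely many choices of $D$, $I$, multiplicities and coordinates. Let $\mathcal F$ consist of the components of all these inverses.

*Step 2: short explanations.* Call an explanation $D$ *short* if $2|D|<\rho$. Each $z$ has at most one short explanation. Indeed, let $D$ and $D'$ be short, with numbers $x$ and $x'$ in (2). Both versions of (2) hold in at least $r-2e=\rho$ common coordinates. The multisets $x\cup b_{D'}$ and $x'\cup b_D$ thus have equal power sums for $\rho$ exponents, and each has $|D|+|D'|<\rho$ elements. By Lemma 4 they are equal. No entry of $b_D$ occurs in $x$, so $D\subseteq D'$, and by symmetry $D=D'$.

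Denote the short explanation, if it exists, by $D_0$.

*Step 3: marking.* Start with the set of marked owners $E=D_0$, or $E=\emptyset$ if there is no short explanation. While some explanation $D$ that is not short satisfies

$$|D|+|D\cap E|<\rho,$$

mark one owner $i\in D\setminus E$. Such an owner exists, since $D\subseteq E$ would make $D$ short. The process ends because $P$ is finite. Let $L$ be the set of owners marked during the loop.

When $i$ is marked, Step 1 applies with $I=(D\cap E)\cup\{i\}$, because $|D|+|I|\le\rho\le r-e$. It expresses $b_i$ through $z$ and the capacities of owners that are still unmarked. Substituting in the reverse order of marking expresses $b_L$ as a smooth function of $(z,b_{P\setminus L})$. This function belongs to a countable family that does not depend on $b$ or $z$.

*Step 4: few owners are marked.* If there is no short explanation, Step 3 places $b$ in the image of a smooth map of $r+h-|L|$ variables.

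If $D_0$ exists, then by (2) the vector $z$ is itself a smooth function of $|D_0|$ numbers $x_j$, of $e$ free coordinates, and of $b_{D_0}$, which is part of $b_{P\setminus L}$. So $b$ lies in the image of a smooth map of $|D_0|+e+h-|L|$ variables.

Only countably many maps arise in this way. The images of those with fewer than $h$ variables form a null set, which does not depend on $z$. For $b$ outside this set and every $z$, we have $|L|\le r$ in the first case and $|L|\le|D_0|+e$ in the second.

*Step 5: the weights.* Give weight $2$ to marked owners and weight $1$ to the other owners. If $D_0$ exists, add $\rho-2|D_0|$ to the weight of one of its members, so that $\mu(D_0)=\rho$. Every other explanation has $\mu(D)\ge|D|+|D\cap E|\ge\rho$, because the loop has ended.

In the first case, $\mu(P)=h+|L|\le h+r$. In the second,

$$\mu(P)=h+|D_0|+|L|+\rho-2|D_0|\le h+e+\rho\le h+r.\qquad∎$$

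### B.3 Proof of Theorem 2

Condition (3) implies $\rho\ge1$. Take distinct capacities for which Lemma 2 holds, and choose $K$ with

$$K\Big(\rho-\frac{k(h+r)}n\Big)>k\max_ic_i(b_i-1).\tag{5}$$

The set of vectors explained by a given $D$ is a countable union of compact sets, so the transfers are measurable. They sum to zero by construction. Under full contribution and truthful reports, $z=0$ and no transfers are made.

Let a coalition $C$ with $|C|\le k$ choose arbitrary contributions and reports, while the other agents contribute fully and report truthfully. A class has an honest strict majority unless at least $\lceil g/2\rceil$ of its members are in $C$. Hence $z$ equals the true shortfall in at least $r-e$ coordinates.

*Case 1: $s=s^{\max}$.* The true shortfall is zero, so at most $e$ coordinates of $z$ are nonzero. No transfers are made, and the coalition gains nothing.

*Case 2: $s\ne s^{\max}$.* Every coordinate of the true shortfall is positive. So at least $r-e>e$ coordinates of $z$ are nonzero, and line 4 of the algorithm applies.

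Let $D$ be the set of owners $i$ whose capacity $b_i$ does not occur among $(s_j)_{j\in P}$. Each such owner has $s_i\ne b_i$, so $D\subseteq C$. In the shortfall, cancel each term $\gamma(b_i)$ with $i\in P\setminus D$ against an equal term $\gamma(s_j)$. What remains has the form (2), and $D$ is nonempty because the shortfall is nonzero. Thus $D$ explains $z$, and

$$\sum_{i\in C}p_i=K\Big(\frac{|C|\,\mu(N)}n-\mu(C)\Big)\le K\Big(\frac{k(h+r)}n-\rho\Big).$$

The coalition's valuations fall, and it saves at most $k\max_ic_i(b_i-1)$ in costs. By (5), it is strictly worse off.

Both cases hold for every realization of the coalition's choices, so randomized deviations do not help. ∎

## C Proof of Theorem 3

Let $s^*$ be the implemented profile. Apply Lemma 1, with $d$ in place of $r$, to the agents above the minimum and the map

$$y_\ell(s)=\sum_i(\ln s_i)^\ell,\qquad\ell=1,\dots,d.$$

Let $(C,s)$ be the resulting pair. The number $\varepsilon=\sum_i(\ln s_i^*-\ln s_i)$ is positive and the same in every outcome, and its summands are nonnegative. As before, $C$ changes the contributions to $s$ and keeps its reporting strategies.

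*Step 1: the gain before transfers.* Since $s_i\ge1$, we have $\|s^*-s\|_1\ge\varepsilon$. The coalition saves at least $c\|s^*-s\|_1$, and each member's valuation falls by at most $(A/n)\|s^*-s\|_1$. Its gain before transfers is therefore at least $(c-kA/n)\varepsilon$.

*Step 2: the valuations almost coincide.* Write $\exp(-\alpha_ju)=T_j(u)+R_j(u)$, where $T_j$ is the Taylor polynomial of degree $d$ at $0$. For $0\le u\le\ln B$,

$$|R_j'(u)|\le\kappa:=\frac{A\,(A\ln B)^d}{d!}.$$

Define

$$\bar v_j=v_j(s^*)-\frac1n\sum_i\big[T_j(\ln s_i)-T_j(\ln s_i^*)\big].$$

This depends on $s$ only through $y(s)$, so it is the same in every outcome. Moreover $|v_j(s)-\bar v_j|\le\kappa\varepsilon/n$, and hence $\|v(s)-\bar v\|_2\le\kappa\varepsilon/\sqrt n$.

*Step 3: the transfers almost coincide.* Let $\bar p$ be the vector of expected transfers when the observations have law $\mathcal N(\bar v,\sigma^2I)$ and the agents follow their equilibrium reporting strategies. Its entries sum to zero. The total variation distance between this law and $\mathcal N(v(s),\sigma^2I)$ is at most $\|v(s)-\bar v\|_2/(2\sigma)$. The coalition's total transfer lies in $[-kF,kF]$, so its expectation after the deviation is at least

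$$\sum_{j\in C}\bar p_j-\frac{kF\kappa\varepsilon}{\sigma\sqrt n}.$$

*Step 4: averaging.* Each agent lies in $C$ with probability $k/n$. So $\sum_{j\in C}\bar p_j$ averages to zero, and so does the coalition's expected transfer at equilibrium. Since no coalition gains,

$$\Big(c-\frac{kA}n\Big)\varepsilon-\frac{kF\kappa\varepsilon}{\sigma\sqrt n}\le0.$$

Dividing by $\varepsilon$ and solving for $F$ gives the bound. ∎
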